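# A Short Proof of the 1/e Guarantee in Product Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a retailer ranking products for a customer who reads from the top, buys the first product she likes, and gives up after a random number of views. Chen, Li and Yang proved that if this attention span has an increasing failure rate, their Best-x algorithm earns at least $1/e$ of the revenue of a clairvoyant who knows the span. They also proved that $1/e$ is the exact value of the underlying min-max problem. We give a self-contained proof of both statements in about one page. Fixed spans are handled by one exchange of products, and random spans by Jensen's inequality for the cumulative failure odds. By a separate short argument, we show that a threshold ranking earns $1/2$ of the clairvoyant revenue, which matches the known upper bound.

## 1. Introduction

An online store must decide which products to show first. A popular product at the top secures a sale before the shopper loses interest, but it takes demand away from more expensive products below. The right compromise depends on how far the shopper is prepared to read, and the store does not know this.

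Chen et al. (2020) study the problem in a cascade model with a random attention span. Their Best-x algorithm greedily builds a ranking for each fixed span and then selects one of these rankings. Their main result (Theorem 2 of that paper) is its $1/e$ guarantee against a clairvoyant when the span has an increasing failure rate (IFR).

Their proof has two stages. An induction over a dynamic program shows that optimal fixed-span rankings are nested and that their revenues are concave in the span. Perturbation arguments then reduce the worst case to a linear revenue curve and a geometric span, leaving an optimization problem in three parameters.

We replace both stages and add one further result.

- **Fixed spans.** The revenue of an assortment is an expected maximum of independent random variables. In this form, a single exchange inequality shows that the greedy rankings are optimal, and concavity follows at once.
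- **Random spans.** We prove the $1/e$ bound without identifying the worst case. The cumulative failure odds form a convex function of mean at most one, and a multiple of its exponential dominates the revenue curve. It then suffices to evaluate both functions at the mean span.
- **The best ratio.** Chen et al. (2020) leave open where the best achievable ratio lies between $1/e$ and $1/2$. We show that it is $1/2$. The proof of their theorem does not use this result.

We do not revisit the online learning part of their paper.

## 2. Literature Review

Each stage of the proof has its own history, so we discuss the two in turn. None of the results below is assumed in our proofs.

### 2.1. Greedy Selection with a Fixed Capacity

The optimality of greedy selection for a fixed span has been discovered in several settings. These include scheduling on an unreliable machine (Stadje 1995), simultaneous search (Chade and Smith 2006), sponsored search (Aggarwal et al. 2008), team selection (Kleinberg and Raghu 2015) and college applications (Kapur and Hong 2022). The last two papers use the same expected-maximum formulation as we do. Penumatsa and Udwani (2026) also note that descending prices are optimal in every realization.

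The shortest earlier proof we know is that of Kapur and Hong (2022). They induct on the capacity, split into cases according to the most valuable item, and use a lemma that eliminates an item by transforming the values of all the others. Their base case swaps out the cheaper member of an optimal pair, and Chen et al. (2020) make the same swap. Our observation is that this swap works for assortments of any size after conditioning on one event, so neither the transformation nor the case analysis is needed. We deduce concavity from diminishing marginal gains, as Kapur and Hong do.

### 2.2. Failure Rates and Random Horizons

A continuous IFR variable exceeds its mean with probability at least $1/e$. The classical proof applies Jensen's inequality to the logarithm of the survival function (see Barlow and Proschan 1965, Theorem 4.4), and our second stage is modeled on it. A discrete tail bound is due to Shah (1965); see the account in Ai et al. (2026). These bounds concern tail probabilities only, whereas here a revenue curve must also be controlled at a mean that need not be an integer. We handle this by replacing the logarithm with the cumulative failure odds.

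For linear revenue, the continuous analogue of our Lemma 1 says that a monopoly price earns $1/e$ of the expected valuation (see Dhangwatnotai et al. 2015). Babaioff et al. (2009) use a discrete comparison of the same kind with a weaker constant.

Section 5 adapts the threshold argument of Samuel-Cahn (1984). Alijani et al. (2020) obtain the ratio $1/2$ for identically distributed values and an IFR horizon, and show that no constant is possible for heterogeneous values in a prescribed order. In our problem the order is a decision, and we choose it by sorting the expected surpluses. For arbitrary spans, Brubach et al. (2025) achieve $1/2$ of a linear programming bound and rule out any constant ratio against the clairvoyant.

## 3. The Model

There are $n$ products and $M\le n$ slots. Product $j$ has price $r_j>0$ and is satisfactory with probability $\lambda_j\in(0,1]$. The customer has an attention span $X\in\{1,\dots,M\}$, longer spans being truncated at $M$. The span and the satisfaction events are mutually independent. We write
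$$g_x=\Pr(X=x),\qquad G_x=\Pr(X\ge x),\qquad \mu=\mathbb E[X].$$

A ranking $\sigma$ is a list of at most $M$ distinct products. The customer buys the first satisfactory product within her span, if there is one. For span $x$ the expected revenue is
$$R(\sigma,x)=\sum_{k=1}^{\min\{x,|\sigma|\}}\lambda_{\sigma(k)}r_{\sigma(k)}\prod_{i<k}\bigl(1-\lambda_{\sigma(i)}\bigr). \tag{1}$$

The retailer commits to one ranking and earns $\mathbb E[R(\sigma,X)]$. The clairvoyant sees $X$ first and earns $\mathbb E[R_X]$, where
$$R_x=\max_\sigma R(\sigma,x).$$
No ranking earns more than the clairvoyant, so a guarantee against this benchmark also holds against the optimal ranking.

**Assumption 1 (IFR).** $G_{x-1}G_{x+1}\le G_x^2$ for $x=2,\dots,M-1$.

## 4. Analysis of the Best-x Algorithm

We recall the algorithm of Chen et al. (2020) and then treat fixed and random spans in turn. Complete proofs are in Appendix A.

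> **Algorithm 1 (Best-x).** Start with $S_0=\emptyset$. Ties may be broken arbitrarily.
>
> 1. For $x=1,\dots,M$, form $S_x$ by adding one product to $S_{x-1}$, and let $\sigma^x$ list $S_x$ by descending price. Choose the added product to maximize $R(\sigma^x,x)$.
> 2. Return the ranking $\sigma^k$ that maximizes $R(\sigma^k,k)\,G_k$.

### 4.1. Fixed Attention Spans: One Exchange

Let $V_j=r_j$ if product $j$ is satisfactory and $V_j=0$ otherwise. Put $W(S)=\max_{j\in S}V_j$, with $W(\emptyset)=0$. If the products within the customer's span form the set $S$, she pays at most $W(S)$. She pays exactly $W(S)$ when they are listed by descending price. Since $W$ is monotone,
$$R_x=\max_{|S|=x}\mathbb E[W(S)],\qquad R(\sigma^x,x)=\mathbb E[W(S_x)]. \tag{2}$$
Thus Step 1 always adds to the current set $S$ a product with the largest marginal gain
$$\Delta(j\mid S)=\mathbb E[W(S\cup\{j\})]-\mathbb E[W(S)]=\mathbb E\bigl[(V_j-W(S))^+\bigr]. \tag{3}$$

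**Proposition 1.** *We have $R(\sigma^x,x)=R_x$ for every $x$. The sequence $R_1,\dots,R_M$ is nonnegative, nondecreasing and concave.*

To see the idea, consider the products of an optimal assortment that the algorithm has not yet chosen. The cheapest of them contributes only when all the others fail. On that event, the next greedy product contributes at least as much in expectation, so it can take the place of the cheapest one.

### 4.2. Random Attention Spans: Failure Odds and the 1/e Ratio

The second ingredient involves no products.

**Lemma 1.** *Under Assumption 1, every nonnegative concave sequence $f_1,\dots,f_M$ satisfies*
$$\mathbb E[f_X]\le e\cdot\max_k f_kG_k.$$

Let $B=\max_k f_kG_k$, and extend $f$ by linear interpolation. The *failure odds* at $x$ are $g_x/G_{x+1}$. Let $\Lambda$ be the piecewise linear function that has these odds as its slopes and satisfies $\Lambda(1)=0$. The proof consists of checking the chain
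$$\mathbb E[f(X)]\ \le\ f(\mu)\ \le\ Be^{\Lambda(\mu)}\ \le\ Be^{\mathbb E[\Lambda(X)]}\ \le\ eB. \tag{4}$$
The next example shows why we use the odds in place of the classical function $-\ln G$.

**Example 1.** Let $f=(1,2)$ and $G=(1,\tfrac12)$. Then $B=1$ and $f(\mu)=\mu=3/2$. With the linear interpolation of $-\ln G$ in place of $\Lambda$, the second inequality in (4) would read $3/2\le\sqrt2$, which is false. With the odds it reads $3/2\le\sqrt e$.

The min-max problem of Chen et al. (2020) is
$$
\begin{aligned}
\inf_{M,f,G}\ \max_k\ \ & f_kG_k\\
\text{s.t.}\quad & 1=G_1\ge\dots\ge G_M\ge G_{M+1}=0,\qquad 0\le f_1\le\dots\le f_M,\\
& G_{x-1}G_{x+1}\le G_x^2,\qquad f_{x-1}+f_{x+1}\le 2f_x\qquad(2\le x\le M-1),\\
& \textstyle\sum_{x=1}^M (G_x-G_{x+1})f_x=1.
\end{aligned}\tag{5}
$$
As in their analysis, the worst case ranges over all $M$ and is reached in a limit. We can now state their theorem.

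**Theorem 1** (Chen et al. 2020, Theorem 2).

*(i) The value of (5) is $1/e$. It is approached when $f$ is linear and $X$ is a truncated geometric variable with success probability $p$, as $p\to0$ and $pM\to\infty$.*

*(ii) Under Assumption 1, the ranking $\sigma$ returned by Best-x satisfies*
$$\mathbb E[R(\sigma,X)]\ \ge\ \max_k R_kG_k\ \ge\ \frac1e\,\mathbb E[R_X].$$

**Remark 1 (Two candidates suffice).** The proof of Lemma 1 uses $f_kG_k\le B$ only at $k=\lfloor\mu\rfloor$ and $k=\lceil\mu\rceil$. The guarantee therefore survives if Best-x compares only these two rankings.

**Remark 2 (Multiple purchases).** Chen et al. (2020) repeat their structural proofs for a model in which each factor $1-\lambda_j$ in (1) is replaced by a continuation probability $c_j<1$. That revenue is exactly (1) for products with probabilities $1-c_j$ and prices $\lambda_jr_j/(1-c_j)$, the latter being the index of Aggarwal et al. (2008). Our results thus cover this model as well.

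## 5. A Threshold Ranking and the 1/2 Ratio

A different ranking has a stronger guarantee. For a threshold $\tau\ge0$, call $\lambda_j(r_j-\tau)^+$ the *surplus* of product $j$, and let $u_1(\tau)\ge\dots\ge u_n(\tau)$ be the sorted surpluses. Consider the equation
$$\tau=\sum_{x=1}^M G_x\,u_x(\tau). \tag{6}$$
Its right side is continuous, nonincreasing and positive at zero, so there is a unique solution $\tau>0$. The right side is also piecewise linear with $O(n^2)$ pieces, so $\tau$ can be computed in polynomial time. For this $\tau$, let $\hat\sigma$ list the products of positive surplus by descending surplus, stopping after at most $M$ products.

**Theorem 2.** *Under Assumption 1, $\ \mathbb E[R(\hat\sigma,X)]\ge\tau\ge\frac12\mathbb E[R_X]$.*

The reason is that each sale collects $\tau$ on top of its surplus, while forfeiting the surplus of the later slots. Because the surpluses are sorted and the span is IFR, the expected forfeit is at most the right side of (6), which is again $\tau$. The proof is in Appendix B.

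Chen et al. (2020, proof of Proposition 4) construct, for every $\varepsilon>0$, an IFR instance in which no ranking earns more than $(1/2+\varepsilon)\,\mathbb E[R_X]$. The constant in Theorem 2 is therefore the best possible.

## 6. Conclusion

The $1/e$ guarantee of Best-x follows from one exchange inequality and the chain (4). The argument needs no dynamic program, tie-breaking rule or perturbation of a worst case. Lemma 1 applies to any problem whose value is nonnegative and concave in an IFR horizon. For product ranking itself, sorting by surplus attains the optimal ratio of $1/2$ against the clairvoyant.

## Appendix

### A. Proofs in Section 4

**Proof of Proposition 1.** Fix $x$, and call a set of size $x$ *optimal* if it attains the maximum in (2). We show for $t=0,\dots,x$ that some optimal set contains $S_t$. This is clear for $t=0$, and for $t=x$ it gives $R(\sigma^x,x)=R_x$.

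Let $t<x$, let $O\supset S_t$ be optimal, and write $S_{t+1}=S_t\cup\{i\}$. We may assume $i\notin O$. Let $j$ be a cheapest product of $O\setminus S_t$, and put $T=O\setminus\{j\}$. Let $A$ be the event that no product of $T\setminus S_t$ is satisfactory. This event is independent of $(V_i,V_j,W(S_t))$. On $A$ we have $W(T)=W(S_t)$, and off $A$ we have $W(T)\ge r_j\ge V_j$. Hence (3) gives
$$\Delta(i\mid T)\ \ge\ \Pr(A)\,\Delta(i\mid S_t)\ \ge\ \Pr(A)\,\Delta(j\mid S_t)\ =\ \Delta(j\mid T),$$
where the middle inequality is the greedy choice of $i$. So $T\cup\{i\}$ is optimal too, and it contains $S_{t+1}$.

It follows that $R_{x+1}-R_x=\max_{j\notin S_x}\Delta(j\mid S_x)$. By (3), this quantity is nonnegative and cannot increase as $S_x$ grows. Finally, $R_1\ge0$ by (2). ∎

**Proof of Lemma 1.** Let $B=\max_kf_kG_k$, and let $m$ be the largest index with $G_m>0$. The case $m=1$ is trivial, so let $m\ge2$. For $1\le x<m$ put
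$$s_x=\frac{g_x}{G_{x+1}}=\frac{G_x}{G_{x+1}}-1.$$
Define $\Lambda$ on $[1,m]$ by $\Lambda(1)=0$ and slope $s_x$ on $[x,x+1]$. By Assumption 1 the slopes are nondecreasing, so $\Lambda$ is convex. Moreover,
$$\mathbb E[\Lambda(X)]=\sum_{x<m}s_xG_{x+1}=\sum_{x<m}g_x\le1,$$
which is the last inequality of (4). The linear interpolation of $f$ is concave, so the first and third inequalities of (4) are Jensen's.

For the second, write $\mu=k+\theta$ with an integer $1\le k<m$ and $\theta\in[0,1]$. Using $f_x\le B/G_x$ and then $1+s\le e^s$, we obtain
$$f(\mu)\ \le\ B\Bigl(\frac{1-\theta}{G_k}+\frac{\theta}{G_{k+1}}\Bigr)\ =\ B\,(1+\theta s_k)\prod_{x<k}(1+s_x)\ \le\ Be^{\Lambda(\mu)}.\qquad∎$$

**Proof of Theorem 1.** (i) By Lemma 1, the value of (5) is at least $1/e$. Conversely, take $p\in(0,1)$, $G_x=(1-p)^{x-1}$ and $f_x=x/\mu$ for $x\le M$. This pair is feasible, and $\mu=(1-(1-p)^M)/p$. Since $te^{-t}\le1/e$, we have
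$$k(1-p)^{k-1}\le e^{p}\,ke^{-pk}\le e^{p-1}/p.$$
The objective is therefore at most $e^{p-1}/(1-(1-p)^M)$, which tends to $1/e$ as $p\to0$ and $pM\to\infty$.

(ii) Let $\sigma^k$ be the output. By (1), $R(\sigma^k,x)$ is nonnegative and nondecreasing in $x$. Proposition 1 and Lemma 1 now give
$$\mathbb E[R(\sigma^k,X)]\ \ge\ R(\sigma^k,k)\,G_k\ =\ \max_xR_xG_x\ \ge\ \frac1e\,\mathbb E[R_X].\qquad∎$$

### B. Proofs in Section 5

**Proof of Theorem 2.** Let $\tau$ solve (6), and write $u_x=u_x(\tau)$ and $L=|\hat\sigma|$. Then $\sum_{x\le L}G_xu_x=\tau$.

We first bound the clairvoyant. We have $W(S)\le\tau+\sum_{j\in S}(V_j-\tau)^+$, and $\mathbb E[(V_j-\tau)^+]$ is the surplus of product $j$. So (2) gives $R_x\le\tau+u_1+\dots+u_x$. Averaging over $X$ and using (6) yields $\mathbb E[R_X]\le2\tau$.

Next we bound the revenue of $\hat\sigma$. Let $Z$ be the first slot holding a satisfactory product, with $Z=\infty$ if there is none. A sale occurs with probability $\pi=\sum_{z\le L}\Pr(Z=z)\,G_z$, and slot $x$ is viewed with probability $G_x(1-\Pr(Z<x))$. Splitting each displayed price into $\tau$ and the excess over $\tau$ gives
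$$
\begin{aligned}
\mathbb E[R(\hat\sigma,X)]&=\tau\pi+\sum_{x\le L}G_xu_x\bigl(1-\Pr(Z<x)\bigr)\\
&=\tau\pi+\tau-\sum_{z\le L}\Pr(Z=z)\sum_{y=1}^{L-z}G_{z+y}\,u_{z+y}.
\end{aligned}\tag{7}
$$

By Assumption 1, the ratios $G_{x+1}/G_x$ are nonincreasing wherever they are defined. If $G_{z+y}>0$, multiplying $y-1$ consecutive ratios gives $G_{z+y}/G_{z+1}\le G_y/G_1$. Hence $G_{z+y}\le G_zG_y$, and this also holds when $G_{z+y}=0$.

Since $u_{z+y}\le u_y$, the inner sum in (7) is at most $G_z\sum_{y\le L}G_yu_y=G_z\tau$. The subtracted term is therefore at most $\tau\pi$, and $\mathbb E[R(\hat\sigma,X)]\ge\tau$. ∎
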